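# Exact constants for the adaptive covariance estimation of two-dimensional Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional Lévy process is observed at $n$ equidistant times in $[0,1]$, and the covariance of its Brownian components is to be estimated. We construct a Lepskiĭ-type estimator which uses neither the co-jump activity index $r$ nor any bound on the characteristics, and we find the exact asymptotics of its maximal risk for every $r\ne1$. For $r<1$ it is efficient. For $r>1$ it attains the rate $(n\log n)^{(r-2)/2}$ with a constant that no adaptive procedure can improve. This is the minimax constant if and only if the matrix bounding the covariance is diagonal. Efficiency for $r<1$ forces a loss in the rate at $r=1$, which can be made arbitrarily slow.

## 1. Introduction

When two prices are modelled by a Lévy process, their joint variation has a Brownian part and a part due to common jumps. How well the two can be separated depends on the activity of the common jumps, which is unknown in practice.

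Let $X$ be a Lévy process in $\mathbb R^2$ with drift $b$, covariance matrix $C$ and Lévy measure $F$. We observe the increments $\Delta_jX=X_{j/n}-X_{(j-1)/n}$, $j=1,\dots,n$, and estimate $C^{12}$. The characteristic function $\phi_n$ of an increment satisfies

$$-n\log|\phi_n(u)|=\tfrac12\langle Cu,u\rangle+\int(1-\cos\langle u,x\rangle)F(dx).\tag{1.1}$$

For $r\in[0,2)$, $M>0$ and a positive definite matrix $S$, we consider the conditions

$$\int\big(1\wedge|x_1x_2|^{r/2}\big)F(dx)\le M,\tag{1.2}$$

$$C+\int\frac{xx^\top}{1\vee|x|^2}F(dx)\preceq S,\tag{1.3}$$

where $0^0=0$ and $\preceq$ is the order of symmetric matrices. Jumps of a single component may have any activity index.

In one dimension, Jacod and Reiß (2014) found the minimax rates $n^{-1/2}$ for $r\le1$ and $(n\log n)^{(r-2)/2}$ for $r>1$. Papagiannouli (2020a) obtained these rates for $C^{12}$ under (1.2), with a frequency depending on $r$ and $M$. For models with stable-like jumps, see Jacod and Todorov (2014) and Mancini (2017).

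The closest work is Papagiannouli (2020b), where the frequency is selected by the method of Lepskiĭ (1991). Theorem 5.2 there bounds the error, with high probability, by five times a stochastic error bound evaluated at a balancing frequency. That bound carries additional logarithmic factors, and the conclusion is a nearly optimal rate. The analysis treats $r>1$ and uses a moment condition and quasi-monotonicity of $|\phi_n|$.

Our contribution is to remove the logarithmic loss and these assumptions, and then to determine the leading constant. Put

$$\sigma(S)^2=S^{11}S^{22}+(S^{12})^2,\qquad\lambda(S)=\sqrt{S^{11}S^{22}}+|S^{12}|.$$

Let $\mathcal B$ be the space of even entire functions of exponential type at most one which are real on $\mathbb R$. Define

$$\|g\|_r=\sup_{t>0}t^{2-r}|g(t)|,\qquad\kappa_r=\inf\{\|g\|_r:g\in\mathcal B,\ g(0)=1\}.$$

We show that a single estimator has maximal root mean squared error $(1+o(1))\psi_n$ under (1.2)–(1.3), for all $r\neq1$, $M$ and $S$, where

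$$\psi_n(r,M,S)=\begin{cases}\sigma(S)\,n^{-1/2},&r<1,\\[4pt]\kappa_rM\left(\dfrac{\lambda(S)}{2(r-1)\,n\log n}\right)^{1-r/2},&r>1.\end{cases}\tag{1.4}$$

This is asymptotically the minimax risk when $r<1$ or $S^{12}=0$. In the remaining case it is optimal among adaptive estimators, and knowledge of $M$ would improve it by a factor strictly between one and two. To our knowledge, no exact constant was known for $r>1$ in this problem, even with known parameters.

Several of our tools have earlier sources. Weighted integrals of the logarithm of the empirical characteristic function were used by Belomestny and Reiß (2006) and Belomestny and Trabs (2018). Jin and Cai (2007) and Papagiannouli (2020b) choose a frequency through a level of that function. The link between minimax estimation and optimal recovery is developed in Donoho (1994), and Klemelä and Tsybakov (2001) combine it with Lepskiĭ's rule. Our lower bound matches two exponents on a frequency band, following Jacod and Reiß (2014). It uses two heavy-tailed hypotheses, as Butucea and Tsybakov (2008) do for deconvolution with dominating bias. Taking the hypotheses from different classes is the idea behind the between-class modulus of Cai and Low (2005).

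Section 2 collects two bounds for the characteristic function. Section 3 defines the estimators and the stopping rule, and Section 4 treats their stochastic error. The main theorems are in Section 5 and are discussed in Section 6. Section 7 contains the remaining statistical proofs, and Appendix A studies $\kappa_r$.

## 2. Controlling the characteristic function

Throughout, the symbols $o(\cdot)$, $O(\cdot)$ and the phrase "$n$ large" refer to deterministic bounds. These may depend on $(r,M,S)$, but are uniform over the processes satisfying (1.2)–(1.3). Define

$$\widehat\phi_n(u)=\frac1n\sum_{j=1}^ne^{i\langle u,\Delta_jX\rangle},\qquad\epsilon_n=\frac{\log n}{\sqrt n},\qquad\Omega_n=\Big\{\sup_{|u|\le n}|\widehat\phi_n(u)-\phi_n(u)|\le\epsilon_n\Big\}.$$

**Lemma 2.1.** *Under (1.3), $\mathbb P(\Omega_n^c)=O(n^{-p})$ for every $p>0$, and*

$$-n\log|\phi_n(u)|\le\tfrac12\langle Su,u\rangle+2\operatorname{tr}S,\qquad u\in\mathbb R^2.\tag{2.1}$$

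The proof is in Section 7. No moments of $X$ are needed.

## 3. Adaptive spectral estimation

### 3.1. Statistical model

**Definition 3.1.** The class $\mathcal L^r_{M,S}$ consists of the Lévy processes satisfying (1.2)–(1.3), with arbitrary drift. The maximal risk of an estimator $T$ and the minimax risk are

$$R_n(T;r,M,S)=\sup_{X\in\mathcal L^r_{M,S}}\big(\mathbb E|T-C^{12}|^2\big)^{1/2},\qquad R_n^*(r,M,S)=\inf_TR_n(T;r,M,S).$$

*Remark 3.2.* The class $\mathcal L^r_M$ of Papagiannouli (2020a,b) bounds only $C$ and the integral in (1.2). Each of its members lies in some $\mathcal L^r_{M,S}$, so our upper bounds apply to all of them.

A further bound such as (1.3) is necessary for uniform statements. To see this, take two Brownian motions with different $C^{12}$, and add to their coordinates independent Cauchy processes of scale $L$. This creates no co-jumps. For fixed $n$ and $L\to\infty$, both samples divided by $L$ converge in total variation to the same Cauchy sample. Hence no estimator is uniformly consistent on $\mathcal L^r_M$.

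### 3.2. Filters and the deterministic error

We use two classical facts (Boas, 1954, Chapters 6 and 11). If $g$ has exponential type at most one and $\|g\|_\infty=\sup_{\mathbb R}|g|<\infty$, then

$$|g(z)|\le\|g\|_\infty e^{|\operatorname{Im}z|},\qquad\|g'\|_\infty\le\|g\|_\infty.\tag{3.1}$$

Let $\mathcal B_0$ consist of those $g\in\mathcal B$ which are Schwartz functions on $\mathbb R$. A *filter* is a function $g\in\mathcal B_0$ with $g(0)=1$. We fix a filter $\gamma$ with $0\le\gamma\le1$ on $\mathbb R$, for example the squared characteristic function of a smooth even density supported in $[-1/2,1/2]$. The next lemma is proved in Appendix A.

**Lemma 3.3.** *Let $1<r<2$.*

*(a) The infimum $\kappa_r$ is attained in $\mathcal B$ and equals the infimum over filters. Moreover,*
$$\tfrac14\le\kappa_r\le2^{2-r}\,\Gamma(5/2-r)/\sqrt\pi.$$

*(b) There is a signed measure $\mu$ on $(0,\infty)$ of total variation $1/\kappa_r$, with nonzero positive and negative parts $\mu^\pm$, such that*

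$$g(0)=\int t^{2-r}g(t)\,\mu(dt)\qquad\text{for all }g\in\mathcal B\text{ with }\|g\|_r<\infty.\tag{3.2}$$

*(c) For each $\theta\in(0,1)$ there are a filter $g$ and numbers $a_\pm>0$ such that*

$$-a_-\le t^{2-r}g(t)\le a_+\ \ (t>0),\qquad a_++a_-<2\kappa_r,\qquad\theta\le a_+/a_-\le1/\theta.$$

For a positive definite matrix $A$, put $|x|_A=\langle A^{-1}x,x\rangle^{1/2}$ and $\mathcal E(A)=\{u:\langle Au,u\rangle\le1\}$. Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The eigenvalues of $JA$ are $\ell_\pm=A^{12}\pm\sqrt{A^{11}A^{22}}$, so

$$\ell_-\le\frac{2x_1x_2}{|x|_A^2}\le\ell_+,\qquad\lambda(A)=\max_{x\ne0}\frac{2|x_1x_2|}{|x|_A^2}.\tag{3.3}$$

In particular, $\lambda$ is increasing for $\preceq$. So is $\sigma$ on nonnegative definite matrices, because $2\sigma(A)^2=\operatorname{tr}(JAJ\,A)$.

Let $g$ be a filter. The function $z\mapsto g(\sqrt{z_1^2+z_2^2})$ is entire on $\mathbb C^2$ and Schwartz on $\mathbb R^2$. It is bounded by $\|g\|_\infty e^{|\operatorname{Im}z|}$, since $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$. The Paley–Wiener–Schwartz theorem therefore gives

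$$g(|y|)=\int\cos\langle v,y\rangle\,\Phi_g(v)\,dv,$$

with $\Phi_g$ real, smooth, radial and supported in the unit disc.

Set $N(g)=\|\partial_1^2\Phi_g\|_{L^1}$. Taking $y=(t,0)$ and integrating by parts yields $\|g\|_0\le N(g)$. Two applications of (3.1) to $t^2g(t)$ give $|g|\le\|g\|_0/2$ on $\mathbb R$. Thus

$$\|g\|_r\le N(g),\qquad0\le r\le2.\tag{3.4}$$

Define the real even weight $W_{g,A}$ by Fourier inversion in

$$G_{g,A}(x):=x_1x_2\,g(|x|_A)=\int\cos\langle u,x\rangle\,W_{g,A}(u)\,du.$$

Our spectral estimator and its stochastic error are

$$\widehat C(g,A)=n\int W_{g,A}\log|\widehat\phi_n|,\qquad H(g,A)=n\int W_{g,A}\log\frac{|\widehat\phi_n|}{|\phi_n|}.$$

Since $G_{g,A}$ vanishes on the axes, the next lemma shows that jumps of a single component cause no deterministic error.

**Lemma 3.4.** *The weight $W_{g,A}$ is supported in $\mathcal E(A)$, and $\|W_{g,A}\|_{L^1}\le\lambda(A)N(g)$. If $\widehat\phi_n$ has no zero in $\mathcal E(A)$, then*

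$$\widehat C(g,A)-C^{12}=H(g,A)+D(g,A),\qquad D(g,A)=\int G_{g,A}\,dF.$$

*Under (1.2),*

$$|D(g,A)|\le M\big(\lambda(A)/2\big)^{1-r/2}\|g\|_r+M\lambda(A)N(g).\tag{3.5}$$

*Proof.* We omit the subscripts. Choose $Q$ with $QQ^\top=A$ and $Q^\top JQ=\operatorname{diag}(\ell_+,\ell_-)$. Then $G(Qy)=\frac12(\ell_+y_1^2+\ell_-y_2^2)g(|y|)$. Hence $W(u)\,du$ is the image of $-\frac12(\ell_+\partial_1^2+\ell_-\partial_2^2)\Phi_g(v)\,dv$ under $v\mapsto(Q^\top)^{-1}v$. This gives the support and the $L^1$ bound.

We have $G(0)=0$, and the Hessian of $G$ at zero is $J$. Consequently,

$$\int\tfrac12\langle Cu,u\rangle W(u)\,du=-C^{12},\qquad\int(1-\cos\langle u,x\rangle)W(u)\,du=-G(x).$$

The decomposition follows from (1.1) and Fubini's theorem. By (3.3),
$$|G(x)|\le|x_1x_2|^{r/2}(\lambda(A)/2)^{1-r/2}\|g\|_r.$$
Use this bound where $|x_1x_2|\le1$, and $|G|\le\|W\|_{L^1}$ elsewhere, to obtain (3.5). ∎

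### 3.3. The stopping rule

Let

$$m=\lceil\sqrt{\log n}\,\rceil,\qquad q=n^{1/(2m)},\qquad K=m-4,$$

with $n$ large enough that $K\ge1$. Note that $q^m=\sqrt n$ and that $q$ grows faster than every power of $\log n$.

For $j=1,\dots,K$, put $I_j=[1+j/m,\,1+(j+4)/m]$. Among the filters with $N(g)\le N(\gamma)\log n$, choose $g_j$ which minimises $\sup_{\rho\in I_j}\|g\|_\rho$ up to an error $1/n$. This choice depends only on $n$ and $j$.

The ellipses are chosen from the data. Let $\mathcal A_n$ be the finite set of symmetric matrices with entries in $n^{-2}\mathbb Z$ and $n^{-2}I\preceq A\preceq I$. Breaking ties in a fixed order, define

$$\widehat A_j=\operatorname{argmin}\big\{\lambda(A):A\in\mathcal A_n,\ |\widehat\phi_n|\ge q^{-j}\text{ on }\mathcal E(A)\big\},\qquad\widehat C_j=\widehat C(g_j,\widehat A_j).$$

The first member of the family is the estimator of Papagiannouli (2020a) at a low frequency. Fix any sequence $h_n\in[1/\log n,1]$, put $u_\pm=h_n\sqrt n\,(1,\pm1)$, and let

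$$\widehat C_0=\frac1{2h_n^2}\big(\log|\widehat\phi_n(u_-)|-\log|\widehat\phi_n(u_+)|\big).$$

An estimator is set to zero whenever it is undefined.

**Definition 3.5.** With $s_l=n^{-1/2}q^{l+2}$, the stopping index is

$$\widehat\jmath=\min\big\{j\in\{0,\dots,K\}:|\widehat C_j-\widehat C_l|\le s_l\text{ for all }j<l\le K\big\}.$$

The adaptive estimator $\widehat C^{12}_n$ is $\widehat C_{\widehat\jmath}$, clipped to $[-n,n]$.

## 4. Analysis of the stochastic error

### 4.1. The data-driven ellipses

We compare $\widehat A_j$ with the oracle matrix $A_j^*=S/\big(2n(j\log q-1)\big)$.

**Lemma 4.1.** *Assume (1.3). For large $n$, the following hold on $\Omega_n$, uniformly in $1\le j\le K$. The matrix $\widehat A_j$ exists, and*

$$\lambda(\widehat A_j)\le(1+o(1))\lambda(A_j^*)=(1+o(1))\frac{m\,\lambda(S)}{j\,n\log n}=o(1/n).\tag{4.1}$$

*For $A\in\{\widehat A_j,A_j^*\}$ and every filter with $N(g)\le N(\gamma)\log n$,*

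$$|H(g,A)|\le n^{-1/2}q^j\log^2n.\tag{4.2}$$

*Proof.* By (2.1), $|\phi_n|\ge e^{1-2\operatorname{tr}S/n}q^{-j}\ge2q^{-j}$ on $\mathcal E(A_j^*)$. This ellipse lies in $\{|u|\le n\}$, because $A_j^*\succeq S/(n\log n)$. Also $q^{-j}\ge q^4n^{-1/2}\ge2\epsilon_n$. Hence $|\widehat\phi_n|\ge q^{-j}$ on $\mathcal E(A_j^*)$.

Round the entries of $A_j^*$ down to $n^{-2}\mathbb Z$ and add $2n^{-2}I$. The resulting matrix $A'$ satisfies

$$A_j^*\preceq A'\preceq A_j^*+4n^{-2}I\preceq(1+o(1))A_j^*.$$

Thus $A'\in\mathcal A_n$ and $\mathcal E(A')\subset\mathcal E(A_j^*)$, so $A'$ is feasible. As $2\log q=(\log n)/m\to\infty$, we obtain (4.1).

For either choice of $A$, both $|\widehat\phi_n|$ and $|\phi_n|$ are at least $q^{-j}/2$ on $\mathcal E(A)$. Lemma 3.4 gives $|H(g,A)|\le2n\lambda(A)N(g)\epsilon_nq^j$, and (4.2) follows from $n\lambda(A)=o(1)$. ∎

Combining this lemma with (3.4) and (3.5) gives a rough bound for the whole family.

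**Corollary 4.2.** *Let $X\in\mathcal L^r_{M,S}$ with $1\le r<2$. For large $n$, on $\Omega_n$,*

$$|\widehat C_j-C^{12}|\le n^{-1/2}\big(q^{(r-1)m}+q^j\big)\log^2n,\qquad1\le j\le K.$$

### 4.2. The lowest frequency

**Lemma 4.3.** *Let $X\in\mathcal L^r_{M,S}$ with $r\le1$. On $\Omega_n$ we have $|\widehat C_0-C^{12}|=O(n^{-1/2}\log^3n)$ and*

$$\widehat C_0-C^{12}=D_0+\frac1n\sum_{j=1}^n\xi_j+O(n^{-1}\log^4n),\qquad|D_0|\le M(h_n\sqrt n)^{r-2}.$$

*Here $D_0$ is deterministic, and the $\xi_j$ are i.i.d., centred and bounded by $O(\log^2n)$. With $c_S$ depending only on $S$,*

$$(\mathbb E\xi_1^2)^{1/2}\le\sigma(S)+c_Sh_n+o(1).$$

*If $h_n\to0$, then $\mathbb E\xi_1^2\to\sigma(C)^2$ for each fixed $X$.*

*Proof.* Write $h=h_n$, $U=h\sqrt n\ge1$, $z_\pm=\phi_n(u_\pm)$ and $Y=\sqrt n\,\Delta_1X$. The letter $c$ denotes constants depending only on $S$. By (1.1), the deterministic error is

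$$D_0=U^{-2}\int\sin(Ux_1)\sin(Ux_2)F(dx).$$

The integrand is bounded in modulus by $1\wedge U^2|x_1x_2|\le U^r(1\wedge|x_1x_2|^{r/2})$, which gives the bound on $D_0$.

By (2.1), $|z_\pm|\ge1/c$. The expansion $\log|1+w|=\operatorname{Re}w+O(|w|^2)$ now yields both assertions on $\Omega_n$, with

$$\xi_1=\frac1{2h^2}\operatorname{Re}\Big(\frac{e^{ih(Y_1-Y_2)}-z_-}{z_-}-\frac{e^{ih(Y_1+Y_2)}-z_+}{z_+}\Big).$$

This variable is centred, is bounded by $c/h^2$, and does not depend on the drift.

To bound its variance, let $B_n=\{|x|\le n^{-1/4},\ |x_1x_2|\le1/n\}$. Since $\mathcal L^r_{M,S}\subset\mathcal L^1_{M,S}$,

$$F(B_n^c)\le(\operatorname{tr}S+M)\sqrt n,\qquad\int_{B_n}|x_1x_2|^kF(dx)\le Mn^{1/2-k}\quad(k=1,2).$$

Write $Y=Y'+Y''$, where $Y''$ is the contribution of the jumps outside $B_n$, and choose the drift so that $\mathbb EY'=0$. Then $\mathbb P(Y''\ne0)=O(n^{-1/2})=o(h^4)$.

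The covariance matrix of $Y'$ is $\Sigma=C+\int_{B_n}xx^\top F(dx)\preceq S$, and $\Sigma^{12}=C^{12}+o(1)$. Its cumulant of order $(2,2)$ is $n\int_{B_n}x_1^2x_2^2F(dx)=o(1)$. Therefore

$$\mathbb E(Y_1'Y_2')^2=\Sigma^{11}\Sigma^{22}+2(\Sigma^{12})^2+o(1).\tag{4.3}$$

The same decomposition gives $|z_\pm-1|\le ch^2$ for large $n$. Hence $\mathbb E|e^{ih(Y_1\pm Y_2)}-z_\pm|^2=1-|z_\pm|^2\le ch^2$. Replacing the denominators $z_\pm$ in $\xi_1$ by one thus changes $\xi_1$ by at most $ch$ in $L^2$. The result is $\zeta-\mathbb E\zeta$, where

$$\zeta=h^{-2}\sin(hY_1)\sin(hY_2).$$

We have $\mathbb E\zeta^2\le\mathbb E(Y_1'Y_2')^2+o(1)$. Moreover, $\mathbb E\zeta=\operatorname{Re}(z_--z_+)/(2h^2)$ and $\big|\operatorname{Re}(z_\pm-1)-\log|z_\pm|\big|\le ch^4$. It follows that $|\mathbb E\zeta-C^{12}|\le ch^2+|D_0|$. With (4.3),

$$\operatorname{Var}\zeta\le\sigma(\Sigma)^2+ch^2+o(1).$$

Since $\sigma(\Sigma)\le\sigma(S)$, the variance bound follows.

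For fixed $X$ we have $\Sigma\to C$, and $Y$ converges in law to $Z\sim\mathcal N(0,C)$. If $h\to0$, then $\zeta$ converges in law to $Z_1Z_2$. Fatou's lemma gives $\liminf\operatorname{Var}\zeta\ge\sigma(C)^2$, which matches the last display. ∎

## 5. Balancing principle and the price of adaptation

We first give the upper bounds. Recall $\psi_n$ from (1.4).

**Theorem 5.1.** *The estimator of Definition 3.5 has the following properties for every $M>0$ and every positive definite $S$.*

*(a) If $1<r<2$, there is a sequence $\delta_n\to0$ such that, for every $p>0$,*

$$\sup_{X\in\mathcal L^r_{M,S}}\mathbb P\big(|\widehat C_n^{12}-C^{12}|>(1+\delta_n)\psi_n(r,M,S)\big)=O(n^{-p}).$$

*Moreover, $R_n(\widehat C^{12}_n;r,M,S)\le(1+o(1))\psi_n(r,M,S)$.*

*(b) If $0\le r\le1$, then*

$$\sqrt n\,R_n(\widehat C^{12}_n;r,M,S)\le\sigma(S)+c_Sh_n+\frac M{h_n}\mathbf 1_{\{r=1\}}+o(1).$$

*(c) If $r<1$ and $h_n\to0$, then for every $X\in\mathcal L^r_{M,S}$,*

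$$\sqrt n\,(\widehat C_n^{12}-C^{12})\xrightarrow{d}\mathcal N\big(0,\ C^{11}C^{22}+(C^{12})^2\big).$$

*Proof.* For large $n$, clipping does not increase the error and bounds it by $2n$. By Lemma 2.1, $\Omega_n^c$ is negligible for all assertions, so we work on $\Omega_n$.

(a) Put $k=\lfloor(r-1)m\rfloor-1$. For large $n$,

$$3\le k\le K,\qquad k+1\le(r-1)m<k+2.$$

For $l>k$, Corollary 4.2 gives $|\widehat C_k-\widehat C_l|\le4n^{-1/2}q^{l+1}\log^2n\le s_l$. Hence $\widehat\jmath\le k$. We also have

$$n^{-1/2}q^k\log^2n\le n^{r/2-1}q^{-1}\log^2n=o(\psi_n).\tag{5.1}$$

Let $j\in\{k-2,k-1,k\}$. Then $r\in I_j$ and $j/m\to r-1$. Any fixed filter $g$ is eventually a competitor in the definition of $g_j$, so

$$\|g_j\|_r\le\sup_{\rho\in I_j}\|g\|_\rho+\frac1n\longrightarrow\|g\|_r.$$

The convergence holds because $\rho\mapsto\|g\|_\rho$ is finite and convex on $[0,2]$, hence continuous at $r$. By Lemma 3.3(a), $\|g_j\|_r\le\kappa_r+o(1)$.

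Now (3.5) and (4.1) give $|D(g_j,\widehat A_j)|\le(1+o(1))\psi_n$. The stochastic error is $o(\psi_n)$ by (4.2) and (5.1). Therefore

$$|\widehat C_j-C^{12}|\le(1+o(1))\psi_n,\qquad j\in\{k-2,k-1,k\}.$$

This settles the case $\widehat\jmath\ge k-2$. If $\widehat\jmath<k-2$, the stopping rule and (5.1) give $|\widehat C_{\widehat\jmath}-\widehat C_{k-2}|\le s_{k-2}=n^{-1/2}q^k=o(\psi_n)$, and the same bound follows.

(b), (c) Apply Lemma 4.3 to $\widehat C_0$, and Corollary 4.2 with $r=1$ to the other estimators. For large $n$ we obtain $|\widehat C_0-\widehat C_l|\le s_l$ for all $l\ge1$, so $\widehat\jmath=0$. The expansion in Lemma 4.3 and the triangle inequality in $L^2$ prove (b). For $r<1$ we have $\sqrt nD_0\to0$, and $|\xi_j|=o(\sqrt n)$. Lindeberg's theorem proves (c). ∎

With constant $h_n$, the estimator attains the minimax rate for every $r\in[0,2)$ at once. With $h_n\to0$, it attains (1.4) for every $r\ne1$ and loses a factor of order at most $1/h_n$ at $r=1$. The next theorem shows that (1.4) cannot be improved, and that some loss at $r=1$ is then unavoidable.

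**Theorem 5.2.** *Let $M>0$ and let $S$ be positive definite.*

*(a) If $r\le1$, then $\liminf\sqrt n\,R_n^*(r,M,S)\ge\sigma(S)$.*

*(b) If $1<r<2$, there is $\vartheta\in(0,1]$, depending only on $r$, such that*

$$\liminf_{n\to\infty}\ \inf_T\ \frac{R_n(T;r,M,S)+R_n(T;r,\vartheta M,S)}{\psi_n(r,M,S)+\psi_n(r,\vartheta M,S)}\ge1.$$

*If $S^{12}=0$, the inequality also holds with $\vartheta=1$.*

*(c) If $1<r<2$ and $S^{12}\ne0$, then*

$$\frac12<\liminf_{n\to\infty}\frac{R_n^*(r,M,S)}{\psi_n(r,M,S)}\le\limsup_{n\to\infty}\frac{R_n^*(r,M,S)}{\psi_n(r,M,S)}<1.$$

*(d) Suppose that estimators $T_n$ satisfy $\limsup\sqrt n\,R_n(T_n;r,M',S')\le\sigma(S')$ for some $r<1$, some $M'>0$ and every positive definite $S'$. Then $\sqrt n\,R_n(T_n;1,M,S)\to\infty$.*

The proof is in Section 7. Together, the two theorems give the result announced in the introduction.

**Corollary 5.3.** *Let $h_n\to0$ and $r\in[0,2)\setminus\{1\}$. For all $M$ and $S$,*

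$$R_n(\widehat C_n^{12};r,M,S)=(1+o(1))\,\psi_n(r,M,S).$$

*If $r<1$ or $S^{12}=0$, this is asymptotically the minimax risk. Otherwise, no sequence of estimators is asymptotically minimax for all $M$. In both cases, any sequence with $\limsup R_n/\psi_n\le1$ for all $M$ has $R_n/\psi_n\to1$ for all $M$.*

*Proof.* The last assertion follows from Theorem 5.2(a) if $r<1$. If $r>1$, combine Theorem 5.2(b) with the assumed bound at $\vartheta M$. By Theorem 5.1, this applies to $\widehat C^{12}_n$. The assertions on minimaxity then follow from parts (a)–(c) of Theorem 5.2. ∎

## 6. Discussion

*Comments on the stopping rule.* The threshold $s_l$ exceeds the stochastic error of $\widehat C_l$ by almost two grid steps. For $r>1$, the rule therefore stops while the stochastic error is still negligible. Stopping a few steps early does not affect the constant, because the bound on the deterministic error depends on the level $q^{-j}$ only through its logarithm.

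*Comments on higher dimensions.* Suppose that $X$ has $d\le n^p$ coordinates and that every pair belongs to $\mathcal L^r_{M,S}$ with $r>1$. By Theorem 5.1(a) and a union bound, all off-diagonal entries of $C$ are estimated within $(1+\delta_n)\psi_n$ simultaneously, with probability tending to one.

*Comments on the scope.* The constant $\kappa_r$ is given by an extremal problem, for which we have no closed form. We have not determined the minimax constant at $r=1$, nor the exact ratio in Theorem 5.2(c). The lower bound uses jumps of single components, so it does not give the constant in the one-dimensional problem. Finally, the grid is designed for the asymptotic analysis and would need calibration in finite samples.

## 7. Proofs for Sections 2 and 5

### Proof of Lemma 2.1

Condition (1.3) gives $F(|x|>1)\le\operatorname{tr}S$. In (1.1), use $1-\cos y\le y^2/2$ for $|x|\le1$ and $1-\cos y\le2$ for $|x|>1$. This proves (2.1).

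The quantity $|\widehat\phi_n-\phi_n|$ does not depend on the drift. We may thus assume that $\Delta_jX$ is the sum of a centred vector with second moment at most $\operatorname{tr}S/n$ and a vector which is nonzero with probability at most $\operatorname{tr}S/n$. Then $V_j=2\wedge(|\Delta_jX|/n)$ has mean $O(1/n)$. For $|u-v|\le1/n$,

$$|\widehat\phi_n(u)-\widehat\phi_n(v)|\le\bar V:=\frac1n\sum_jV_j,\qquad|\phi_n(u)-\phi_n(v)|\le\mathbb EV_1.$$

Take a $1/n$-net of $\{|u|\le n\}$ with $O(n^4)$ points. By Hoeffding's inequality, $\bar V-\mathbb EV_1\le\epsilon_n/3$ and $|\widehat\phi_n-\phi_n|\le\epsilon_n/3$ on the net, except with probability $O(n^4e^{-c\log^2n})$ for some $c>0$. For large $n$, these inequalities imply $\Omega_n$. ∎

### Proof of Theorem 5.2(a)

The model $\mathcal N(0,C)$, with $C$ positive definite, is differentiable in quadratic mean with nonsingular information. The efficient influence function for $C^{12}$ is $y_1y_2-C^{12}$, and its variance is $\sigma(C)^2$.

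For $\eta\in(0,1)$, the class contains all Brownian motions with covariance in a neighbourhood of $(1-\eta)S$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives $\liminf\sqrt nR_n^*\ge(1-\eta)\sigma(S)$. Let $\eta\to0$. ∎

### Proof of Theorem 5.2(b)

Fix $\eta\in(0,1)$; constants may depend on $\eta$. Write $\lambda=\lambda(S)$. With $\beta>0$ to be chosen, set

$$U^2=(1-\eta)^{-4}(r-1)\,n\log n,\qquad a=\beta\,U^{r-2}(\lambda/2)^{-r/2}.$$

*Step 1: matching the exponents.* Take $\mu$ from Lemma 3.3(b), denote the masses of $\mu^\pm$ by $\|\mu^\pm\|$, and put

$$\nu^\pm(dt)=\gamma(\eta t)\,t^{-r}\mu^\pm(dt).$$

These measures have finite moments of all orders at least $r$. For $|w|\le1-\eta$, the function $t\mapsto\gamma(\eta t)(1-\cos wt)/t^2$ lies in $\mathcal B_0$. By (3.2),

$$\int(1-\cos wt)(\nu^+-\nu^-)(dt)=\frac{w^2}2,\qquad|w|\le1-\eta.\tag{7.1}$$

By (3.3), there is a vector $e$ with $|e|_S=1$ and $|e_1e_2|=\lambda/2$. Let $F_e^\pm$ be the average of the images of $aU^2\nu^\pm$ under $t\mapsto te/U$ and $t\mapsto-te/U$. Let $L_e^+$ and $L_e^-$ be the symmetric Lévy processes with triplets $(0,0,F_e^+)$ and $(0,aee^\top,F_e^-)$.

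Since $\langle u,e\rangle^2\le\langle Su,u\rangle$, identity (7.1) shows that their exponents agree on $\{\langle Su,u\rangle\le(1-\eta)^2U^2\}$. Moreover,

$$\int|x_1x_2|^{r/2}F_e^\pm(dx)\le\beta\|\mu^\pm\|,\qquad\int|x|^2F_e^\pm(dx)=O(a),\qquad a|e_1e_2|=\beta\Big(\frac\lambda{2U^2}\Big)^{1-r/2}.\tag{7.2}$$

*Step 2: the two hypotheses.* Choose $\tau>0$ with $2\tau I\preceq\eta S$. The density $w_0(y)=\frac32(1+|y|)^{-4}$ has variance one. Let $Z$ be a Brownian motion with covariance $(1-\eta)S$, plus an independent compound Poisson process in each coordinate. These have intensity $\tau n$, and their jumps multiplied by $\sqrt n$ have density $w_0$. In particular, $Z$ has no co-jumps. All summands below are independent.

For general $S$, take

$$X^0=Z+L_e^+,\qquad X^1=Z+L_e^-,\qquad\beta=\frac M{\max\|\mu^\pm\|},\qquad\vartheta=\frac{\min\|\mu^\pm\|}{\max\|\mu^\pm\|}.$$

Since $\|\mu^+\|+\|\mu^-\|=1/\kappa_r$, we have $\beta=(1+\vartheta)\kappa_rM$.

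If $S^{12}=0$, the vector $\tilde e=(e_1,-e_2)$ also has $|\tilde e|_S=1$, and we may instead take

$$X^0=Z+L_e^++L_{\tilde e}^-,\qquad X^1=Z+L_e^-+L_{\tilde e}^+,\qquad\beta=\kappa_rM,\qquad\vartheta=1.$$

In either construction, (7.2) and $a\to0$ show that, for large $n$, one process lies in $\mathcal L^r_{M,S}$ and the other in $\mathcal L^r_{\vartheta M,S}$. Their values of $C^{12}$ differ by

$$d_n=(1-\eta)^{4-2r}(1+\vartheta)\,\psi_n(r,M,S).\tag{7.3}$$

*Step 3: the samples are asymptotically indistinguishable.* Let $f_i$ be the density of $\sqrt nX^i_{1/n}$. With probability $\tau^2e^{-2\tau}$, each compound Poisson process in $Z$ jumps exactly once in $[0,1/n]$. The sum of the other rescaled components is tight as $n\to\infty$, and $w_0(y-z)\ge w_0(y)(1+|z|)^{-4}$. Hence, with $c>0$ independent of $n$,

$$f_0(y)\ge c\,(1+y_1^2)^{-2}(1+y_2^2)^{-2}.\tag{7.4}$$

The Fourier transform of $f_i$ has the form

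$$\mathcal Ff_i(v)=\exp\big(-(1-\eta)\langle Sv,v\rangle/2\big)\,\omega(v_1)\,\omega(v_2)\exp(-\Psi_i(v)).$$

Here $\omega=\exp(\tau(\mathcal Fw_0-1))$ is bounded and has two bounded continuous derivatives. With $\varrho=\sqrt n/U\le1$, the function $\Psi_i\ge0$ is a sum of at most three terms of the form

$$\frac a2\langle v,e\rangle^2\qquad\text{or}\qquad\frac a{\varrho^2}\int\big(1-\cos(\varrho t\langle v,e\rangle)\big)\nu^\pm(dt),$$

possibly with $\tilde e$ in place of $e$. Thus $\Psi_i$ and its derivatives up to order four are $O(a(1+|v|)^2)$. Consequently, $\exp(-\Psi_0)-\exp(-\Psi_1)$ and its derivatives up to order four are $O(a(1+|v|)^8)$. By Step 1, they vanish where $\langle Sv,v\rangle<t_n:=(1-\eta)^2U^2/n$.

The operator $(1-\partial_1^2)(1-\partial_2^2)$ differentiates each factor $\omega$ at most twice. Therefore (7.4) and Plancherel's identity give, with $\lesssim$ hiding constants independent of $n$,

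$$\begin{aligned}\int\frac{(f_1-f_0)^2}{f_0}&\lesssim\big\|(1-\partial_1^2)(1-\partial_2^2)\mathcal F(f_1-f_0)\big\|_{L^2}^2\\&\lesssim a^2\int_{\langle Sv,v\rangle\ge t_n}(1+|v|)^{24}\exp\big(-(1-\eta)\langle Sv,v\rangle\big)\,dv\\&\lesssim a^2\exp\big(-(1-\eta)^2t_n\big)=a^2n^{1-r}\lesssim\frac{(\log n)^{r-2}}n.\end{aligned}$$

This is $o(1/n)$. The $\chi^2$-divergence between the laws of the two samples thus tends to zero, and so does their total variation distance $v_n$.

For every estimator, the sum of the mean absolute errors under $X^0$ and $X^1$ is at least $d_n(1-v_n)$. Insert (7.3), recall that $\psi_n$ is linear in $M$, and let $\eta\to0$. ∎

### Proof of Theorem 5.2(c)

The classes increase with $M$, so part (b) gives $\liminf R_n^*/\psi_n\ge(1+\vartheta)/2>1/2$.

For the upper bound, we may assume $S^{12}>0$ after changing the sign of one coordinate. Take $g$ and $a_\pm$ from Lemma 3.3(c) with

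$$\theta=\Big(\frac{\sqrt{S^{11}S^{22}}-S^{12}}{\sqrt{S^{11}S^{22}}+S^{12}}\Big)^{1-r/2}\in(0,1).$$

Let $k=\lfloor(r-1)m\rfloor-1$, $A=A_k^*$ and $\Lambda=(\lambda(A)/2)^{1-r/2}$. By (4.1), $M\Lambda=(1+o(1))\psi_n/\kappa_r$.

By (3.3), the ratio $G_{g,A}(x)/|x_1x_2|^{r/2}$ lies in $\Lambda[-a_-,a_+]$ if $x_1x_2>0$. If $x_1x_2<0$, it lies in $\theta\Lambda[-a_+,a_-]$, which is contained in the same interval. The set $\{|x_1x_2|>1\}$ contributes $O(1/n)$ to $D(g,A)$. Hence

$$\Big|D(g,A)-M\Lambda\frac{a_+-a_-}2\Big|\le M\Lambda\frac{a_++a_-}2+O(1/n).$$

On $\Omega_n$ we have $H(g,A)=o(\psi_n)$, by (4.2) and (5.1). The estimator $\widehat C(g,A)-M\Lambda(a_+-a_-)/2$, clipped to $[-n,n]$, therefore has maximal risk at most

$$\Big(\frac{a_++a_-}{2\kappa_r}+o(1)\Big)\psi_n.$$

Since $a_++a_-<2\kappa_r$, the claim follows. ∎

### Proof of Theorem 5.2(d)

The argument rests on the unboundedness of the efficient influence function, a familiar obstruction in robust statistics (Rieder, 1994). We use Lemmas 8.13 and 8.14 of van der Vaart (1998). They state that, in a model differentiable in quadratic mean with nonsingular information, an estimator of a differentiable real parameter which is locally asymptotically minimax for quadratic loss is asymptotically linear with the efficient influence function.

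Put $C=S/2$ and $Y_j=\sqrt n\,\Delta_jX$. The hypothesis with $S'=(1+\eta)C$ and $\eta\to0$ shows that $T_n$ is locally asymptotically minimax at $C$ in the Gaussian model. Under Brownian motion with covariance $C$, we thus have

$$\sqrt n(T_n-C^{12})=\frac1{\sqrt n}\sum_{j=1}^n(Y_{j,1}Y_{j,2}-C^{12})+o_{\mathbb P}(1).\tag{7.5}$$

Fix $L>0$ and add jumps of size $(L,L)/\sqrt n$ with intensity $M\sqrt n/L$. For large $n$, the new process lies in $\mathcal L^1_{M,S}$. Now $Y_j$ is the sum of an $\mathcal N(0,C)$ vector and $\Pi_j\cdot(L,L)$, where the $\Pi_j$ are independent Poisson variables with mean $\pi_n=M/(L\sqrt n)$.

Replacing each $\Pi_j$ by $\Pi_j\wedge2$ changes the sample with probability $O(n\pi_n^3)\to0$. After this replacement, the likelihood ratio of one observation with respect to $\mathcal N(0,C)$ has second moment

$$\mathbb E\exp\big(|(L,L)|_C^2(\Pi_1\wedge2)(\Pi_2\wedge2)\big)=1+O(\pi_n^2)=1+O(1/n).$$

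The likelihood ratios of the samples are then bounded in $L^2$. So the new laws are contiguous to the Brownian ones, and (7.5) remains valid under them.

Under the new laws, the normalised sum in (7.5) has mean $\sqrt nL^2(\pi_n+\pi_n^2)\to ML$, and its variance tends to $\sigma(C)^2$. Chebyshev's inequality yields

$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n(T_n-C^{12})\ge ML/2\big)\ge1-\frac{4\sigma(C)^2}{M^2L^2}.$$

As $L$ is arbitrary, $\sqrt nR_n(T_n;1,M,S)\to\infty$. ∎

## Appendix A. The extremal problem

We prove Lemma 3.3. Write $\alpha=2-r\in(0,1)$, and let $\mathcal C_0$ be the space of continuous functions on $(0,\infty)$ which vanish at both ends.

*Proof of (a).* For $|\nu|\le1/2$, the Bessel function satisfies $\sqrt t\,|J_\nu(t)|\le\sqrt{2/\pi}$ for all $t>0$ (Szegő, 1975, Theorem 7.31.2). Taking $g(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$ with $\nu=3/2-r$ gives the upper bound.

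Let $g\in\mathcal B$ with $\|g\|_r<\infty$. Then $|g|$ attains its maximum over $\mathbb R$ at some $t_0\ge0$. By (3.1), $|g(t_0+1/2)|\ge\|g\|_\infty/2$, so $\|g\|_\infty\le4\|g\|_r$. This gives $\kappa_r\ge1/4$. With (3.1) and Montel's theorem, it also shows that a minimising sequence has a locally uniformly convergent subsequence. Its limit $g_*$ is a minimiser.

For $g$ as above and $\eta\in(0,1)$, put $g_\eta(t)=g((1-\eta)t)\gamma(\eta t)$. All derivatives of $g$ are bounded on $\mathbb R$, so $g_\eta\in\mathcal B_0$. Also $g_\eta(0)=g(0)$ and $\|g_\eta\|_r\le(1-\eta)^{-\alpha}\|g\|_r$. Thus filters give the same infimum.

*Proof of (b).* By (a), the functional $t^\alpha g\mapsto g(0)$ has norm $1/\kappa_r$ on the subspace $\{t^\alpha g:g\in\mathcal B_0\}$ of $\mathcal C_0$. The Hahn–Banach and Riesz theorems give a measure $\mu$ of total variation $1/\kappa_r$ which satisfies (3.2) on $\mathcal B_0$. Applying this to $g_\eta$ and letting $\eta\to0$ proves (3.2) in general, by dominated convergence.

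Consider $(1-\cos(t/2))^2/t^2$ and $(1-\cos(t/2))/t^2$. Both functions are admissible in (3.2), are nonnegative, and have the same zeros in $(0,\infty)$. Their values at the origin are $0$ and $1/8$. If $\mu$ had constant sign, the first function would force $\mu$ to be concentrated on these zeros, and the second would give $1/8=0$. Hence $\mu^+$ and $\mu^-$ are nonzero.

*Proof of (c).* For $f\in\mathcal C_0$, let $\operatorname{osc}f=\sup f+\sup(-f)$. We first show that some filter $g_1$ has $\operatorname{osc}(t^\alpha g_1)<2\kappa_r$.

Suppose not. Then the functional $t^\alpha g\mapsto g(0)$ is dominated by the seminorm $\operatorname{osc}/(2\kappa_r)$. As in (b), we obtain a measure $\mu$ satisfying (3.2), now with $\int f\,d\mu\le\operatorname{osc}f/(2\kappa_r)$ on $\mathcal C_0$. Testing with $\pm f$ for $0\le f\le1$ gives $\|\mu^\pm\|\le1/(2\kappa_r)$. For the minimiser $g_*$,

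$$1=\int t^\alpha g_*\,d\mu\le\kappa_r(\|\mu^+\|+\|\mu^-\|)\le1.$$

Equality holds throughout. It follows that

$$\mu((0,\infty))=0,\tag{A.1}$$

and that $\mu$ is concentrated on points where $|t^\alpha g_*(t)|$ is maximal. The derivative of $t^\alpha g_*$ vanishes there. Hence $\mu$ is concentrated on the zeros of

$$P(z)=g_*(z)+zg_*'(z)/\alpha.$$

We have $P\in\mathcal B$, $P(0)=1$, and $P(t)=O(1+|t|)$ on $\mathbb R$.

For nonreal $z$, the function $t\mapsto(P(z)-P(t))/(t^2-z^2)$ is even, entire, of type at most one, and $O(1/|t|)$ on $\mathbb R$. Since $\alpha<1$, formula (3.2) applies to its real and imaginary parts. It gives

$$\frac{1-P(z)}{z^2}=P(z)\int\frac{t^\alpha}{t^2-z^2}\,\mu(dt).\tag{A.2}$$

In particular, $P$ has no nonreal zero. It has a real zero, because $\mu\ne0$. The entire function $w\mapsto P(\sqrt w)$ has order at most $1/2$, so Hadamard's theorem gives $P(z)=\prod_j(1-z^2/t_j^2)$, a nonempty product with $t_j>0$. Therefore $P(iy)>1$ for $y>0$, and (A.2) implies

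$$\int\frac{t^\alpha}{t^2+y^2}\,\mu(dt)>0,\qquad y>0.$$

Multiply by $y^{1-\alpha}$ and integrate over $y>0$. The integral $\int_0^\infty t^\alpha y^{1-\alpha}(t^2+y^2)^{-1}dy$ is finite, positive and independent of $t$. Fubini's theorem thus gives $\mu((0,\infty))>0$, contradicting (A.1).

So $g_1$ exists. Put $b_\pm=\sup_{t>0}(\pm t^\alpha g_1(t))\ge0$ and $\delta=2\kappa_r-b_+-b_->0$. For $\varepsilon\in(0,1)$, choose a filter $g_2$ with $\|g_2\|_r\le\kappa_r+\varepsilon\delta/4$, and set

$$g=\varepsilon g_1+(1-\varepsilon)g_2,\qquad a_\pm=\varepsilon b_\pm+(1-\varepsilon)(\kappa_r+\varepsilon\delta/4).$$

Then $-a_-\le t^\alpha g\le a_+$ and $a_++a_-\le2\kappa_r-\varepsilon\delta/2$. Finally, $a_+/a_-\to1$ as $\varepsilon\to0$, so a small $\varepsilon$ gives (c). ∎

## References

Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* 10, 449–474.

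Belomestny, D. and Trabs, M. (2018). Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 54, 1583–1621.

Boas, R. P. (1954). *Entire Functions.* Academic Press.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52. arXiv:math/0409471.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2311–2343.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42, 1029–1069.

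Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102, 495–506.

Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* 29, 1567–1600.

Lepskiĭ, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mancini, C. (2017). Truncated realized covariance when prices have infinite variation jumps. *Stochastic Process. Appl.* 127, 1998–2035.

Papagiannouli, K. (2020a). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. *Electron. J. Stat.* 14, 3525–3562.

Papagiannouli, K. (2020b). A Lepskiĭ-type stopping rule for the covariance estimation of multi-dimensional Lévy processes. arXiv:2011.12697.

Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer.

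Szegő, G. (1975). *Orthogonal Polynomials,* 4th ed. American Mathematical Society.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
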